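# Discrete-time Indirect Adaptive Control for Systems with Disturbances and State-Dependent Input Gain via Selective Forgetting: Sharp Growth and Peak Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning has been used to control discrete-time input-affine systems with bounded disturbances, given full-rank recorded data and a known lower bound on the input gain. This paper studies when global boundedness is achievable if the gain depends on the state through $n_g$ unknown parameters. We assume that the drift grows like $|y|^{1+o(1)}$ at most and that its regressor grows at most polynomially. We propose a fixed-order controller that needs no excitation, no sign or lower bound of the gain, and no bound on the disturbance or the parameters. Below an explicit threshold on the growth of the gain regressor, it keeps the output bounded, and its ultimate tracking error can be set arbitrarily close to the disturbance bound. Above the threshold, for $n_g\ge2$ and a positive disturbance bound, no deterministic controller guarantees boundedness. In that setting we also determine the optimal transient. If the drift grows linearly with slope $L>1$ and the gain regressor is at most $\Gamma$ times the gain in magnitude, the smallest worst-case output peak is $\exp\big((1+o(1))\sqrt{2(n_g-1)\ln L\,\ln\Gamma}\big)$ as $\Gamma\to\infty$, with the other bounds fixed. The proposed controller attains this value.

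## 1 Introduction

An adaptive controller must regulate a plant while it learns the parameters from the resulting data. Classical parameter convergence results require persistent excitation [2]. Concurrent learning (CL) replaces this requirement with a rank condition on recorded data [3, 4].

Tsuruhara and Ito [1] combined CL with directional forgetting for the plant $y(k+1)=f(k)+g(k)u(k)+w(k)$, where $f$ and $g$ are linear in unknown parameters. Their main result [1, Theorem 2] states that the tracking and parameter errors are globally uniformly ultimately bounded (UUB), and that they converge exponentially if $w=0$. It assumes the rank condition and a known lower bound on $|g(k)|$. Its ultimate bound depends on the system order, the information matrix and the size of the regressor. It has no growth hypothesis, and Remark 4 below shows that one is needed.

Growth limits for discrete-time adaptive control are well understood when the input gain is constant. For a drift $\theta y^b$, the critical exponent is $4$ with a known gain [5, 6] and $3$ with an unknown one [7]. Polynomial criteria cover several drift parameters, with a known gain [8] and, under Gaussian noise, with an unknown gain [9]. An unknown exponent is treated in [10], and the exact minimax peak of a scalar linear plant with an unknown pole is found in [11]. State-dependent gains have been treated under a known sign and a small initial parameter error [12], or by keeping the estimated gain away from zero [1, 4]. To our knowledge, neither a stabilizability threshold nor the optimal peak has been determined for a linearly parameterized state-dependent gain.

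In this paper, we address both questions with a new controller for the plant of [1]. To describe the results, let $Y$ be the largest output magnitude so far. Suppose that $|f|\le LY+\text{const}$ with $L>1$, that the drift regressor grows at most polynomially, and that $g=\theta_g^T\phi_g\neq0$ satisfies $\|\phi_g\|\le G(Y)|g|$. Put
$$
\omega=2(n_g-1)\ln L\cdot\liminf_{s\to\infty}\frac{\ln G(s)}{(\ln s)^2}.
$$
The contributions are the following.

1. If $\omega<1$, the output, the regressor and the estimates are bounded without the rank condition. The gain may change sign at every step, and no lower bound on it is used. Every polynomial $G$ gives $\omega=0$.
2. In this case the ultimate tracking error can be made at most $(1+\mu)W$. Here $W$ is the unknown disturbance bound and $\mu\in(0,1]$ is a design parameter. No controller can guarantee less than $W$.
3. If $\omega>1$ and $W>0$, no deterministic controller guarantees boundedness.
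4. For constant $G=\Gamma$, $n_g\ge2$ and $W>0$, we determine the logarithm of the optimal worst-case peak asymptotically. The peak is smaller than every positive power of $\Gamma$, whereas the control law of [1] can produce a peak of order $\Gamma$.

The results are proved for a wider class of drifts, which includes $|y|(\ln|y|)^\beta$.

Several ingredients are known. Selective updating and forgetting come from ellipsoidal bounding [13, 14]. Determinant-increasing rank-one updates appear in [15, 16], and determinant estimates in [5]. Limiting the input according to the uncertainty is the idea of cautious and dual control [17]. For minimum-phase plants with a linear nominal model, Sokolov obtained asymptotically optimal tracking with an unknown disturbance bound [18] and used separate estimators for stability and accuracy [19]. Worst-case constructions that keep a set of parameters consistent with the data appear in [6, 8]. What is new here is the matching of upper and lower estimates of how much can be learned about the gain while the output grows.

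Section 2 formulates the problem, and Section 3 presents the controller. Section 4 contains the stability analysis. Section 5 constructs worst-case plants, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\dagger$ denotes the pseudoinverse. For a positive semidefinite matrix
$$
H=\begin{bmatrix}\Omega&M\\M^T&\zeta\end{bmatrix},\qquad \Omega\in\mathbb R^{n\times n},\quad \zeta\in\mathbb R,
$$
define $\hat\theta=\Omega^\dagger M$ and $J=\zeta-M^T\Omega^\dagger M\ge0$. Since $M\in\operatorname{range}\Omega$, every $x\in\mathbb R^n$ satisfies
$$
\begin{bmatrix}x\\-1\end{bmatrix}^TH\begin{bmatrix}x\\-1\end{bmatrix}=(x-\hat\theta)^T\Omega(x-\hat\theta)+J. \tag{1}
$$
Let $\sigma(\phi)=(\phi^T\Omega^\dagger\phi)^{1/2}$ if $\phi\in\operatorname{range}\Omega$, and $\sigma(\phi)=\infty$ otherwise. A subscript on $H$ carries over to $\Omega,\hat\theta,J$ and $\sigma$.

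**Definition 1.** A *growth rate* is a continuous, concave, nondecreasing function $h:[0,\infty)\to(0,\infty)$ with $h(a)/a\to0$ as $a\to\infty$. For $s\ge1$, put
$$
\Lambda(s)=\int_0^{\ln s}\frac{a}{h(a)}\,da .
$$

The integrand is nondecreasing by concavity, and it tends to infinity. Hence $\Lambda$ is increasing and
$$
\ln s=o(\Lambda(s))\qquad(s\to\infty). \tag{2}
$$
Linear growth with slope $L>1$ corresponds to $h\equiv\ln L$ and $\Lambda(s)=(\ln s)^2/(2\ln L)$.

### 2.2 Problem Formulation

Consider the SISO plant
$$
y(k+1)=f(k)+g(k)u(k)+w(k),\qquad f(k)=\theta_f^T\phi_f(k),\quad g(k)=\theta_g^T\phi_g(k). \tag{3}
$$
The vectors $\theta_f\in\mathbb R^{n_f}$ and $\theta_g\in\mathbb R^{n_g}$ are unknown, with $n_f,n_g\ge1$. The regressors $\phi_f(k)$ and $\phi_g(k)$ are available before $u(k)$ is chosen. They may depend on time, on the outputs so far and on past inputs.

Let $n=n_f+n_g$ and $\theta=[\theta_f^T,\theta_g^T]^T$, and define
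$$
\phi(k,u)=[\phi_f^T(k),\,u\phi_g^T(k)]^T,\qquad \phi(k)=\phi(k,u(k)),\qquad Y(k)=\max\{1,|y(0)|,\dots,|y(k)|\}.
$$
The reference $y_m$ is known one step ahead. The tracking error is $e=y-y_m$. We make three assumptions for all $k\ge0$.

**Assumption 1.** For some $R\ge1$ and $W\in[0,R]$,
$$
\|\theta\|\le R,\quad\|\theta_g\|\ge1/R,\quad|y(0)|\le R,\quad|y_m(k)|\le R,\quad|w(k)|\le W.
$$

**Assumption 2.** For some growth rate $h$,
$$
|f(k)|\le Y(k)\exp h(\ln Y(k))+R,\qquad\|\phi_f(k)\|\le RY(k)^R .
$$

**Assumption 3.** For some continuous nondecreasing $G:[1,\infty)\to[1,\infty)$,
$$
g(k)\ne0,\qquad\|\phi_g(k)\|\le G(Y(k))\,|g(k)| .
$$

**Remark 1.** The controller uses none of $R,W,h,G$. Assumption 1 holds for large $R$ whenever $\theta_g\neq0$ and $w,y_m$ are bounded. Assumption 2 cannot be relaxed to a power $Y^b$, $b>1$, for all system orders, even with a known constant gain [8]. If $f$ contains past inputs, Assumption 2 acts as a minimum-phase condition. It holds for the example in [1, Section 5], whose input dynamics are stable.

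## 3 Proposed method

### 3.1 Concurrent learning estimation

We record the data $z(k)=[\phi^T(k),y(k+1)]^T$ in two matrices. The matrix $H_1$ limits the transient, and $H_2$ determines the steady state. An auxiliary matrix $A$ retains the samples that increased the rank. Old data are discounted only when a new sample is recorded.

Choose $\mu\in(0,1]$ and set
$$
\eta=\frac{\mu}{8(n+1)},\qquad b_1(k)=\frac{2\sqrt n\,Y(k)}{1+\ln Y(k)},\qquad b_2=\sqrt{2/\eta}.
$$
Both thresholds exceed $1$. The identification error is $q(k+1)=\hat\theta_2^T(k)\phi(k)-y(k+1)$.

**Algorithm 1 (CL with selective forgetting).** Initialize $H_1=\operatorname{diag}(I_n,0)$ and $H_2=A=0$. After measuring $y(k+1)$, perform the following steps with $z=z(k)$.

- **Step 1.** If $\sigma_1(\phi(k))\ge b_1(k)$, set
$$
H_1\leftarrow\frac{nH_1+zz^T}{n+1}. \tag{4}
$$
- **Step 2.** If $\phi(k)\notin\operatorname{range}\Omega_2$, let $r=\operatorname{rank}\Omega_2$ and *reset*
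$$
A\leftarrow\frac{rA+zz^T}{r+1},\qquad H_2\leftarrow A .
$$
Otherwise, if $\sigma_2(\phi(k))\ge b_2$ or $q^2(k+1)>(1+\mu)^2J_2$, set
$$
H_2\leftarrow\frac{H_2+\eta zz^T+\eta\mu A}{1+\eta+\eta\mu}. \tag{5}
$$

The matrix $\Omega_1(k)$ is always positive definite. The range of $\Omega_2(k)$ is the span of $\phi(0),\dots,\phi(k-1)$, so at most $n$ resets occur. The following condition is implied by the rank condition of [1]. We use it only for the parameter error.

**Condition 1.** The vectors $\phi(0),\dots,\phi(k_e-1)$ span $\mathbb R^n$ for some $k_e$.

Under Condition 1, let $\lambda_e>0$ be the smallest eigenvalue of the mean of $\phi(j)\phi^T(j)$ over the $n$ reset times.

### 3.2 Indirect adaptive controller

Choose $\gamma_e$ with $|\gamma_e|<1$, possibly zero. The desired next output is $v=y_m(k+1)+\gamma_ee(k)$. At time $k$, write
$$
p(u)=\theta^T\phi(k,u),\qquad p_i(u)=\hat\theta_i^T\phi(k,u),\qquad\sigma_i(u)=\sigma_i(\phi(k,u)).
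$$
For $i=1,2$, define a correction $T_i(u^\circ)$ of a trial input $u^\circ$ as follows.

- **(T1)** If $\sigma_i(u^\circ)\ge b_i$, then $T_i(u^\circ)=u^\circ$.
- **(T2)** If $\sigma_i(u^\circ)<b_i$ and $[0,\phi_g^T(k)]^T\notin\operatorname{range}\Omega_i$, then $T_i(u^\circ)=u^\circ+1/\|\phi_g(k)\|$.
- **(T3)** Otherwise, $T_i(u^\circ)$ is the largest minimizer of $|p_i(u)-v|$ over $U_i=\{u:\sigma_i(u)\le b_i\}$.

In (T3), $\sigma_i^2(u)$ is a strictly convex quadratic, so $U_i$ is a compact interval containing $u^\circ$. Thus (T3) clips the certainty-equivalence input to $U_i$. It remains defined when the estimated gain is zero.

The control law is
$$
u_1=T_1(0),\qquad u(k)=\begin{cases}u_1,&\sigma_1(u_1)\ge b_1(k),\\ T_2(u_1),&\text{otherwise.}\end{cases} \tag{6}
$$

## 4 Stability analysis

We first bound the estimation errors and show that bounded data cause finitely many updates. We then compare the growth of the output with that of
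$$
D(k)=\tfrac12\ln\det\Omega_1(k).
$$
The main theorem follows from these estimates. Throughout this section, Assumptions 1–3 hold and the loop is closed by Algorithm 1 and (6).

### 4.1 Bounds for CL

**Lemma 1.** At every time,
$$
(\hat\theta_1-\theta)^T\Omega_1(\hat\theta_1-\theta)\le R^2,\qquad(\hat\theta_2-\theta)^T\Omega_2(\hat\theta_2-\theta)+J_2\le W^2,\qquad H_2\succeq\frac{\mu}{1+\mu}A .
$$
In particular, $|p_i(u)-p(u)|\le R\sigma_i(u)$.

*Proof.* Evaluate the quadratic form (1) at $x=\theta$. Its value is $\|\theta\|^2$ for $H_1(0)$, zero for $H_2(0)$, and $w^2(k)$ for $z(k)z^T(k)$. Every update is a convex combination, which proves the first two inequalities.

The third inequality holds initially and after each reset. Update (5) preserves it because
$$
\frac{\mu}{1+\mu}+\eta\mu=\frac{\mu}{1+\mu}(1+\eta+\eta\mu).
$$
The last assertion follows from the Cauchy–Schwarz inequality. ∎

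**Lemma 2.** Each update (4) satisfies, with $a=\ln Y(k)$,
$$
D(k+1)-D(k)\ge a-\ln(1+a)+\tfrac12\ln\tfrac43 . \tag{7}
$$
If $\phi(k)$ is bounded, Algorithm 1 performs finitely many updates.

*Proof.* By the matrix determinant lemma, (4) multiplies $\det\Omega_1$ by
$$
\Big(\frac n{n+1}\Big)^n\Big(1+\frac{\sigma_1^2(\phi(k))}n\Big)\ge\frac{b_1^2(k)}{3n}.
$$
This gives (7). If $\phi$ is bounded, so are $\Omega_1$ and $\Omega_2$. Hence (4) occurs finitely often.

Now consider $H_2$ after all resets have occurred. The range of $\Omega_2$ is then fixed. Let $\Delta>0$ be the determinant of $\Omega_2$ restricted to this range, with $\Delta=1$ if the range is $\{0\}$. At an update (5), put
$$
\kappa=1+\eta(1+\mu),\qquad \xi=1+\eta\sigma_2^2(\phi(k)),\qquad t=\eta(1+\mu)^2 .
$$
The updated matrix satisfies $H_2^+\succeq(H_2+\eta zz^T)/\kappa$. Since $J_2$ is the minimum of (1), and
$$
\min_x\{x^T\Omega_2x+\eta(q+\phi^Tx)^2\}=\eta q^2/\xi,
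$$
we obtain
$$
\Delta^+\ge\kappa^{-n}\xi\Delta,\qquad J_2^+\ge\kappa^{-1}(J_2+\eta q^2/\xi). \tag{8}
$$

Suppose that $J_2>0$. Then $J_2$ stays positive, and the update increases $V=\ln\Delta+t^{-1}\ln J_2$ by at least
$$
\Big[\ln\xi+\frac1t\ln\Big(1+\frac{\eta q^2}{\xi J_2}\Big)\Big]-\Big(n+\frac1t\Big)\ln\kappa . \tag{9}
$$
If $\sigma_2\ge b_2$, the bracket is at least $\ln3>1$. Otherwise $\eta q^2/J_2>t$. The function $\ln\xi+t^{-1}\ln(1+t/\xi)$ has derivative $(\xi+t-1)/(\xi(\xi+t))>0$ for $\xi\ge1$. The bracket is therefore at least
$$
t^{-1}\ln(1+t)\ge1-t/2\ge1-2\eta .
$$
Moreover,
$$
\Big(n+\frac1t\Big)\ln\kappa\le2n\eta+\frac1{1+\mu}\le2n\eta+1-\frac\mu2 .
$$
In both cases, (9) is at least $\mu/2-2(n+1)\eta=\mu/4$. Since $\Delta$ is bounded and $J_2\le W^2$, there are finitely many such updates.

Finally, suppose that $J_2=0$. By (8), an update with $q\ne0$ makes $J_2$ positive. An update with $q=0$ has $\xi\ge3$ and increases $\ln\Delta$ by at least $\ln3-2n\eta>0$. These updates are also finite in number. ∎

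### 4.2 Boundedness of the closed-loop signals

**Lemma 3.** Let $u=T_i(u^\circ)$. Then $\sigma_i(u)\ge b_i$ or $p_i(u)=v$. In addition,
$$
|p(u)|\le\max\{|p(u^\circ)|,|v|\}+2Rb_i .
$$

*Proof.* Case (T1) is immediate. In (T2), we have $\sigma_i(u)=\infty$ and $|p(u)-p(u^\circ)|\le\|\theta_g\|\le R$.

In (T3), the largest minimizer either solves $p_i(u)=v$ or is an endpoint of $U_i$, where $\sigma_i=b_i$. The value $p_i(u)$ is the point of the interval $p_i(U_i)$ nearest to $v$. It therefore lies between $p_i(u^\circ)$ and $v$. Applying Lemma 1 at $u^\circ$ and at $u$ gives the bound. ∎

**Lemma 4.** For every $\varepsilon>0$, there is a constant $C$, depending only on $\varepsilon,n,R,h,\mu,\gamma_e$, such that
$$
\Lambda(Y(k))\le(1+\varepsilon)D(k)+C\qquad(k\ge0).
$$

*Proof.* By (7), $D$ is nondecreasing, and $D(0)=0$. Write $Y=Y(k)$ and $a=\ln Y$. Note that $|v|\le|\gamma_e|Y+2R$ and $b_1=o(Y)$ as $Y\to\infty$.

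First suppose that $\sigma_1(u_1)<b_1$. Lemma 3 gives $p_1(u_1)=v$, so $|p(u_1)|\le|v|+Rb_1$. Applying Lemma 3 to $T_2$ yields
$$
|y(k+1)|\le|\gamma_e|Y+Rb_1+2Rb_2+3R. \tag{10}
$$
For large $Y$, this implies $Y(k+1)=Y(k)$.

Next suppose that $\sigma_1(u_1)\ge b_1$. Then $u(k)=u_1$, so update (4) occurs. Since $p(0)=f(k)$, Lemma 3 gives
$$
|y(k+1)|\le Y\exp h(a)+2Rb_1+3R. \tag{11}
$$
Thus $a'=\ln Y(k+1)$ satisfies $a\le a'\le a+h(a)+o(1)$. Using $h(a)\ge h(0)>0$ and $h(a)=o(a)$, we obtain
$$
\Lambda(Y(k+1))-\Lambda(Y(k))\le\frac{(a'-a)a'}{h(a)}\le(1+o(1))a .
$$

Compare this with (7). There is $s_0$, depending only on the listed quantities, such that in both cases
$$
Y(k)\ge s_0\quad\Longrightarrow\quad\Lambda(Y(k+1))-\Lambda(Y(k))\le(1+\varepsilon)\big(D(k+1)-D(k)\big).
$$
By (10), (11) and $Y(0)\le R$, the first value of $Y(k)$ that is at least $s_0$, if there is one, is bounded by a constant $s_1\ge s_0$. Summing from that time proves the lemma with $C=\Lambda(s_1)$. ∎

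The next lemma shows that only $n_g-1$ directions contribute a factor $G$ to the determinant.

**Lemma 5.** For all $k\ge0$,
$$
D(k+1)\le(n_g-1)\ln G(Y(k))+nR\ln Y(k+1)+n\ln(3R^3).
$$

*Proof.* Let $Z=3R^2Y(k+1)^R$. For $j\le k$, we have $\|\phi_f(j)\|\le Z$ and
$$
|g(j)u(j)|=|y(j+1)-f(j)-w(j)|\le Z,\qquad\|\phi_g(j)u(j)\|\le G(Y(k))Z. \tag{12}
$$
Use the standard basis of $\mathbb R^{n_f}$ and an orthonormal basis of $\mathbb R^{n_g}$ containing $\theta_g/\|\theta_g\|$. The component of $\phi_g(j)u(j)$ along $\theta_g/\|\theta_g\|$ has magnitude $|g(j)u(j)|/\|\theta_g\|\le RZ$.

The matrix $\Omega_1(k+1)$ is a convex combination of $I_n$ and the matrices $\phi(j)\phi^T(j)$, $j\le k$. In the chosen basis, $n_f+1$ of its diagonal entries are therefore at most $(RZ)^2$. The remaining $n_g-1$ are at most $(G(Y(k))Z)^2$. Hadamard's inequality gives the result. ∎

### 4.3 Proof of the uniform and ultimate bounds

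**Theorem 1.** Consider (3) under Assumptions 1–3, with Algorithm 1 and control law (6). For every $\varepsilon\in(0,1)$, there is $s_\varepsilon$, depending only on $\varepsilon,n,R,h,\mu,\gamma_e$ and not on $G$, with the following property. If some $s\ge s_\varepsilon$ satisfies
$$
(n_g-1)\ln G(s)\le(1-\varepsilon)\Lambda(s), \tag{13}
$$
then the following statements hold.

**(a) Uniform bound.** We have $|y(k)|\le s$ for all $k$. The regressor $\phi(k)$ is bounded, and both estimates are constant after a finite time $k_*$. If $\inf_k|g(k)|>0$, the input is bounded.

**(b) With disturbance.** For $k\ge k_*$, we have $|e(k+1)-\gamma_ee(k)|\le(1+\mu)W$. Consequently,
$$
\limsup_{k\to\infty}|e(k)|\le\frac{(1+\mu)W}{1-|\gamma_e|}. \tag{14}
$$
If Condition 1 also holds, then
$$
\|\hat\theta_2(k)-\theta\|\le W\sqrt{\frac{1+\mu}{\mu\lambda_e}}\qquad(k\ge k_e). \tag{15}
$$

**(c) Without disturbance.** If $W=0$, then $e(k+1)=\gamma_ee(k)$ for $k\ge k_*$. If Condition 1 also holds, then $\hat\theta_2(k)=\theta$ for $k\ge k_e$.

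*Proof.* Lemmas 4 and 5 give a constant $C'$, independent of $G$, such that
$$
\Lambda(Y(k+1))\le(1+\varepsilon)(n_g-1)\ln G(Y(k))+C'(1+\ln Y(k+1)). \tag{16}
$$
By (2), choose $s_\varepsilon\ge R$ such that $C'(1+\ln x)<\varepsilon^2\Lambda(x)$ for all $x\ge s_\varepsilon$.

Suppose that $Y(k)\le s<Y(k+1)$. By (13) and monotonicity, the first term on the right of (16) is at most $(1-\varepsilon^2)\Lambda(Y(k+1))$. The second is less than $\varepsilon^2\Lambda(Y(k+1))$. This contradicts (16). Since $Y(0)\le s$, we conclude that $Y(k)\le s$ for all $k$.

By Assumption 2 and (12), both $\phi(k)$ and $g(k)u(k)$ are bounded. By Lemma 2, there is a time $k_*$ from which no update occurs. This proves (a).

Let $k\ge k_*$. The first branch of (6) would cause an update, so $u(k)=T_2(u_1)$. Since $H_2$ is not updated either,
$$
\sigma_2(\phi(k))<b_2,\qquad|q(k+1)|\le(1+\mu)\sqrt{J_2}\le(1+\mu)W .
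$$
Lemma 3 gives $p_2(u(k))=v$. Hence $e(k+1)=\gamma_ee(k)-q(k+1)$, which proves (14).

Under Condition 1, Lemma 1 gives $\Omega_2(k)\succeq\mu\lambda_eI_n/(1+\mu)$ for $k\ge k_e$, and hence (15). Setting $W=0$ proves (c). ∎

**Remark 2.** Bound (14) is independent of the order, the parameters, the reference and the excitation. For any controller, choosing $w(k)=\pm W$ with the sign of $f(k)+g(k)u(k)-y_m(k+1)$ gives $|e(k+1)|\ge W$. Thus (14) with $\gamma_e=0$ is optimal up to the factor $1+\mu$.

The time $k_*$ depends on the trajectory. This cannot be avoided under our assumptions, because a regressor component may first appear arbitrarily late.

## 5 Worst-case examples

We now show that the constant in (13) cannot be improved. Let $F(y)=y\exp h(\ln\max\{1,|y|\})$, and consider the first-order time-invariant plant
$$
y(k+1)=F(y(k))+\theta_g^T\phi_g(y(k))\,u(k)+w(k),\qquad y(0)=y_0. \tag{17}
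$$
This is (3) with $\phi_f=[F(y),0,\dots,0]^T$ and $\theta_f=[1,0,\dots,0]^T$.

**Theorem 2.** Let $n_g\ge2$, $W>0$, $\varepsilon>0$ and $\nu=n_g-1$, and let $h$ be a growth rate. There is a constant $C=C(\varepsilon,n_g,h,W)$ with the following property. Suppose that $G$ is as in Assumption 3, that $1\le y_0<S\le\infty$, and that
$$
\nu\ln G(s)\ge(1+\varepsilon)\Lambda(s)+C\qquad(y_0\le s<S). \tag{18}
$$
Then there are a piecewise constant map $\phi_g$ and a compact set $\Theta\subset\{1\}\times[0,1]^{n_g-1}$ such that:

**(a)** $|\theta_g^T\phi_g(y)|\ge1$ and $\|\phi_g(y)\|\le G(\max\{1,|y|\})$ for all $y\in\mathbb R$ and $\theta_g\in\Theta$.

**(b)** For every deterministic causal controller, even one that knows $F,\phi_g,\Theta$ and $W$, some $\theta_g\in\Theta$ and some disturbance with $|w(k)|\le W$ give $\sup_k|y(k)|\ge S$ in (17).

If $n_g\ge3$ and (18) holds with $\nu=\frac12\lfloor(n_g-1)/2\rfloor$, then $\phi_g$ can instead be chosen infinitely differentiable, with $\theta_g^T\phi_g(y)\ge1$ for all $y$ and all $\theta_g\in\Theta$.

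*Proof.* We treat both cases together. Fix $\delta\in(0,1/2)$ with $(1-2\delta)^{-1}<1+\varepsilon$. The constants $C_1,\dots,C_4\ge0$ below depend only on $\varepsilon,n_g,h,W$.

*1) Parameters.* Let $\mathcal K$ be the middle-third Cantor set. A *basic interval of depth $m$* is one of the intervals $I=[c,c+3^{-m}]$ at stage $m$ of its construction. We parameterize $\Theta$ by $x\in\mathcal K^d$. To each pair $(i,I)$, with $1\le i\le d$, we attach a vector $\psi=\psi(i,I)$.

In the piecewise constant case, take $d=n_g-1$ and $\theta_g=[1,x_1,\dots,x_d]^T$. Let $\psi$ be the coefficient vector of
$$
\theta_g^T\psi=6\cdot3^m(x_i-c)-3 .
$$
Since $\mathcal K$ avoids the open middle third of $I$, we have $|\theta_g^T\psi|\ge1$ on all of $\Theta$.

In the smooth case, take $d=\lfloor(n_g-1)/2\rfloor$ and $\theta_g=[1,x_1,x_1^2,\dots,x_d,x_d^2]^T$, padded with a zero if necessary. Let $\psi$ be the coefficient vector of
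$$
\theta_g^T\psi=1+B\,9^m(x_i-c)^2,
$$
where $B\ge2$ is chosen so that $\ln(1+2/B)\le\delta h(0)$.

In both cases,
$$
\|\psi\|\ge3^m,\qquad\nu\ln\|\psi\|\le dm\ln3+C_1, \tag{19}
$$
and $\theta_g^T\psi$ is Lipschitz in $x_i\in I$ with constant $C_23^m$.

For any real $f$ and $u$, the value $g$ of $\theta_g^T\psi$ at one of the endpoints of $I$ satisfies
$$
|f+gu|\ge\max\{|f|\exp(-\delta h(0)),\,|u|\}. \tag{20}
$$
In the first case, this holds because the endpoint values are $\pm3$. In the second case they are $1$ and $1+B$. The larger of $|f+u|$ and $|f+(1+B)u|$ is at least $B|f|/(B+2)$ and at least $B|u|/2$, which gives (20).

*2) Regressor.* Assign distinct cosets of $(W/2)\mathbb Z$ in $\mathbb R$ to the countably many pairs $(i,I)$. Give the coset of $y_0$ to $(1,[0,1])$. Call $y$ *active* if it lies in the coset of a pair with $\|\psi(i,I)\|<G(\max\{1,|y|\})$.

By (19), each bounded set contains finitely many active points. Surround them by disjoint intervals of length at most one on which the strict inequality persists. Set $\phi_g=\psi(i,I)$ on each such interval, and $\phi_g=\psi_0=[1,0,\dots,0]^T$ elsewhere.

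In the smooth case, use $(1-\chi)\psi_0+\chi\psi(i,I)$ on each interval. Here $\chi$ is a smooth bump with values in $[0,1]$, supported inside the interval and equal to $1$ at the active point. Statement (a) holds in both cases, by convexity in the second. The map $\phi_g$ does not depend on the controller.

*3) Trajectory.* Fix a controller. We construct the outputs together with nested boxes $I_1\times\dots\times I_d$ of basic intervals, starting from $[0,1]^d$. At each time $k$, we maintain two properties:

- Every $x\in\mathcal K^d$ in the box explains the observed outputs with disturbances bounded by $W$.
- The output $y(k)$ lies in the coset of a pair $(i,I_i)$, where $I_i$ has the smallest depth $m$ in the box.

Suppose that $y(k)$ is active, and let $u(k)$ be the controller's input. Choose an endpoint of $I_i$ satisfying (20) with $f=F(y(k))$. Let $\tau=F(y(k))+gu(k)$ be the corresponding value.

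Let $\ell\ge0$ be the least integer with $C_23^{-\ell}|u(k)|\le W/2$. Replace $I_i$ by the basic interval of depth $m+\ell$ containing the chosen endpoint. Throughout the new box, the undisturbed next output is within $W/2$ of $\tau$.

The closed interval of length $W/2$ that starts at $\tau$ and extends away from zero meets every coset. Choose $y(k+1)$ in it so that the second property holds. The first property then holds as well. With $a_k=\ln|y(k)|$, inequality (20) gives
$$
a_{k+1}\ge a_k+(1-\delta)h(a_k),\qquad\ell\ln3\le a_{k+1}+C_3. \tag{21}
$$

*4) The output is active while $|y(k)|<S$.* Choose $a_*>0$ such that, for all $a\ge a_*$,
$$
a/h(a)\ge1,\qquad(1-\delta)(a-h(a))\ge(1-2\delta)(a+C_3).
$$
For $j<k$, write $a_{j+1}=a_j+(1-\delta)h(a_j)+\rho_j$ with $\rho_j\ge0$. If $a_j\ge a_*$, monotonicity of $a/h(a)$ and of $h$ gives
$$
\int_{a_j}^{a_{j+1}}\frac{a\,da}{h(a)}\ge(1-\delta)a_j+\rho_j\ge(1-\delta)\big(a_{j+1}-h(a_{j+1})\big)\ge(1-2\delta)(a_{j+1}+C_3).
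$$
By (21), at most $N_*=1+a_*/((1-\delta)h(0))$ indices have $a_j<a_*$.

The sum of the depths at time $k$ is at least $dm$. Hence (21) and (2) give
$$
dm\ln3\le\sum_{j<k}(a_{j+1}+C_3)\le\frac{\Lambda(|y(k)|)}{1-2\delta}+N_*(a_k+C_3)\le(1+\varepsilon)\Lambda(|y(k)|)+C_4 .
$$
Take $C=C_1+C_4+1$, using the larger value from the two cases. Then (18) and (19) show that $y(k)$ is active whenever $|y(k)|<S$.

By (21), the construction either reaches $|y(k)|\ge S$ or continues forever with $|y(k)|\to\infty$. The boxes meet $\mathcal K^d$ in nested nonempty compact sets. A point of their intersection gives one fixed $\theta_g$ that explains all the constructed outputs with $|w(k)|\le W$. This proves (b). ∎

**Corollary 1 (growth threshold).** Fix $h$, $G$, $n_g\ge2$ and $W>0$, and let
$$
\omega=\liminf_{s\to\infty}\frac{(n_g-1)\ln G(s)}{\Lambda(s)} .
$$
If $\omega<1$, then for every $R$ the conclusions of Theorem 1 hold with some finite $s$. If $\omega>1$, then for all sufficiently large $R$, no deterministic causal controller keeps the output bounded for all plants satisfying Assumptions 1–3.

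In particular, boundedness can be guaranteed for linearly growing drifts of every slope if and only if
$$
\liminf_{s\to\infty}\frac{\ln G(s)}{(\ln s)^2}=0 .
$$

*Proof.* If $\omega<1$, then (13) holds for some $\varepsilon$ and arbitrarily large $s$.

If $\omega>1$, choose $\varepsilon>0$ with $1+\varepsilon<\omega$. Then (18) holds with $S=\infty$ and $y_0$ large. The resulting plants satisfy Assumptions 1–3 for large $R$.

The last assertion follows by taking $h\equiv\ln L$ and letting $L>1$ vary. ∎

**Corollary 2 (optimal peak).** Let $h\equiv\ln L$ with $L>1$, and let $G\equiv\Gamma$. Fix $n_f\ge1$, $n_g\ge2$, $W>0$ and $R\ge\max\{L,W,\sqrt{n_g+1}\}$. Let $P(\Gamma)$ be the infimum, over deterministic causal controllers, of the worst-case value of $\sup_k|y(k)|$ under Assumptions 1–3. Then
$$
\ln P(\Gamma)=(1+o(1))\sqrt{2(n_g-1)\ln L\,\ln\Gamma}\qquad(\Gamma\to\infty).
$$
The proposed controller attains this asymptotic value without knowing $\Gamma,L,R$ or $W$.

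*Proof.* Fix $\varepsilon\in(0,1)$. For large $\Gamma$, Theorem 1 applies with $s$ defined by
$$
(1-\varepsilon)\Lambda(s)=(n_g-1)\ln\Gamma .
$$
Theorem 2 applies with $y_0=1$ and $S$ defined by
$$
(1+\varepsilon)\Lambda(S)+C=(n_g-1)\ln\Gamma .
$$
Its plants satisfy Assumptions 1–3 with the given $R$. Hence $S\le P(\Gamma)\le s$. Let $\Gamma\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 3.** If $\|\phi_g\|\le1$ and $|g|\ge\underline g$, then Assumption 3 holds with $\Gamma=1/\underline g$. The plants of Theorem 2 take this form after the input is rescaled.

The law of [1] is $u=(v-\hat f)/\hat g$, with $|\hat g|$ kept at least $\underline g$. For $n_g\ge2$ and small $\underline g$, choose a unit vector $\phi_g(0)$ with $\hat g(0)=\underline g$, and let $\theta_g=\phi_g(0)$. Then
$$
y(1)=f(0)+\Gamma\,(v-\hat f(0))+w(0).
$$
That law therefore has a peak of order $\Gamma$ whenever $v\ne\hat f(0)$. By Corollary 2, the proposed law has peak $\Gamma^{o(1)}$.

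**Remark 4.** The rank condition cannot replace a growth hypothesis. Take a finite record satisfying it and ending at an output $y_0\ge1$. Suppose that it was generated, with any regressors, by some $\theta_g\in\Theta$ and $|w|\le W/2$.

All parameters in a sufficiently small box of basic intervals explain this record with $|w|\le W$. The construction in Theorem 2 can start from that box, which changes only $C$. Choosing $G$ large enough for (18) with $S=\infty$ then produces divergence after the rank condition has been met.

Thus [1, Theorem 2(b)] does not hold without an additional growth assumption. The induction in [1, Lemma 4] shows that each $\phi(k)$ is finite, but not that the sequence is bounded. No result of [1] is used in our proofs.

## 6 Conclusion

We proposed a fixed-order indirect adaptive controller for discrete-time plants with bounded disturbances, nearly linear drift and an unknown state-dependent gain. For $\omega<1$, it gives boundedness and a nearly optimal ultimate tracking bound without excitation or prior bounds. For $\omega>1$ and $W>0$, no deterministic controller can guarantee boundedness. For linear drift, $n_g\ge2$ and $W>0$, the controller also attains the optimal logarithmic peak asymptotically.

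Three questions remain open here: the critical case $\omega=1$, the exact constant for smooth time-invariant plants with positive gain, and the joint threshold for power-law drift and a state-dependent gain.
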